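\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Computing reconstruction thresholds on trees in time polynomial in the number of digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a broadcast process on a tree, reconstruction holds if distant levels retain information about the root. Bhatnagar and Maneva bounded this information from above by running the distributional recursion on finite summaries called surveys.

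We give a two-sided method that works at infinite depth and has exponentially small error. It applies to supercritical Galton--Watson trees of bounded degree and to positive invertible channels that satisfy an indecomposability condition, all data being rational. A single deterministic algorithm finds the reconstruction threshold to within $2^{-k}$. It also finds the limiting probability of reconstruction to within $2^{-k}$, up to a shift of $2^{-k}$ in the noise level. For each fixed model the running time is polynomial in $k$, with an exponent that depends on the model. As an application, the thresholds of the Potts model on these trees are polynomial-time computable real numbers for every number of states.
\end{abstract}

\section{Introduction}

A color is sent from the root of a tree to its descendants through independent noisy channels. The reconstruction problem asks at what noise level a distant generation stops being informative about the root. If the mean number of children is $d$ and the channel has second eigenvalue $\lambda_2$, then reconstruction holds when $d|\lambda_2|^2>1$ \cite{KS,MP}.

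For the Potts model with three states, Sly \cite{Sly} proved that this Kesten--Stigum bound is sharp at large degree. Recent preprints of OpenAI prove sharpness on all regular and Poisson trees, for three states \cite{O3} and for the four-state ferromagnet \cite{O4}. With five or more states the bound is not sharp \cite{Sly}, and no formula for the threshold is known. In such cases one has analytic bounds \cite{MP,FK,GP}, non-rigorous estimates from population dynamics \cite{MM}, and rigorous computation.

The computational approach is due to Bhatnagar and Maneva \cite{BM}. They replace the distribution of the root posterior by a \emph{survey}, a more informative distribution with small support. Their main theorem says that the tree recursion takes surveys to surveys, which yields upper bounds on the probability of reconstruction. Related quantizations were used by Gu, Roozbehani and Polyanskiy \cite{GRP} for two-sided bounds in the Ising model, by Gu \cite{Gu} on hypertrees, and in \cite{O3}.

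Two things limit the precision of such methods. First, quantizing a channel with $q$ inputs to $b$ outputs can change its information by order $b^{-2/(q-1)}$ \cite{KT,OT}, so the guarantee for $k$ digits requires exponentially many points. Second, the recursion is followed one level at a time, and it converges slowly near a transition.

Our contribution is a method free of both limitations. Let $M$ be a channel, and let $M_t$ use $M$ with probability $t$ and otherwise resample the color from the stationary distribution. Let $x(t)$ be the limiting advantage of guessing the root by sampling from its posterior, and let $t_c$ be the threshold at which $x$ becomes positive. Assume that the tree has bounded degree and $d>1$, that the data are rational, and that $M$ is \emph{admissible} (Definition~\ref{def:adm}). Admissible channels include all positive invertible Potts channels, all positive invertible binary channels, and generic positive channels. We prove the following.
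\begin{itemize}
\item Given multiples $t_-<t_+$ of $2^{-k}$, one can compute a number $y$ with
\[ x(t_-)-2^{-k}\le y\le x(t_+)+2^{-k} \]
in time polynomial in $k$ (Theorem~\ref{thm:main}). The shift in $t$ allows for jumps of $x$.
\item One can compute $t_c$ to within $2^{-k}$ in time polynomial in $k$ (Theorem~\ref{thm:threshold}).
\end{itemize}
Nothing is assumed about the order of the transition, the number of fixed points of the recursion, or its rate of convergence. If the program may contain finitely many constants that depend on the model, the second statement holds for every irreducible invertible rational channel (Corollary~\ref{cor:general}). We know of no earlier method for this problem whose cost is polynomial in the number of digits.

These are results about complexity. The exponent depends on the model and is large, and we report no numerical values. Our models are also less general than the Markov random fields to which the upper bounds of \cite{BM} apply.

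We summarize a distribution by polynomially many Fourier coefficients of its log-likelihood, and we solve for fixed points of the recursion directly. At a fixed point, a bounded number of coefficients determines all the others. Thus the fixed points can be listed by real algebraic geometry in bounded dimension. Some of the solutions found may not come from probability distributions, but for a \emph{stable} solution this can be tested. Finally, monotonicity in $t$ shows that the true limit is stable enough at some point of $[t_-,t_+]$.

Several tools are borrowed. Fourier transforms of log-likelihoods are standard in density evolution \cite{RU}. The elimination of high frequencies is a Lyapunov--Schmidt reduction, in the spirit of the determining modes of Foias and Prodi \cite{FP}, and it rests on an inequality of Lasota--Yorke type. Analyticity gives very accurate algorithms for the related linear problem of products of positive matrices \cite{Pol}, and the complex cone that we use is Rugh's \cite{Rugh}.

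Section~\ref{sec:rec} sets up the recursion, and Section~\ref{sec:stab} proves the stability estimate. Section~\ref{sec:four} introduces Fourier surveys and gives the algorithm. Section~\ref{sec:app} treats thresholds and the Potts model.

\section{Reconstruction on trees}\label{sec:rec}

Each vertex has $r$ children with rational probability $p_r$, where $0\le r\le\Delta$ and $p_\Delta>0$. Put $g(w)=\sum_r p_rw^r$, and assume $d=g'(1)>1$. Let $M$ be an irreducible rational stochastic matrix on $q\ge2$ colors, with stationary distribution $\pi$. The color of the root has distribution $\pi$, and every edge uses the channel
\[ M_t=tM+(1-t)\one\pi^{T},\qquad 0\le t\le1 .\]
Let $O_n$ consist of the first $n$ levels of the tree and the colors at level $n$. Define
\[ x_n(t)=\Ex\sum_a\big(\Prob(\text{root}=a\mid O_n)-\pi_a\big)^2,\qquad x(t)=\lim_n x_n(t)\in[0,1]. \]
For the Potts model, $x_n$ is the quantity bounded in \cite{BM}. A sample from the posterior equals the color of the root with probability $x_n+\sum_a\pi_a^2$. Reconstruction means $x(t)>0$, and the threshold is $t_c=\inf(\{t:x(t)>0\}\cup\{1\})$.

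\begin{definition}\label{def:adm}
A partition of the colors is \emph{lumpable} if $M$ preserves the space of vectors that are constant on its blocks. A \emph{symmetry} is a permutation of the colors that preserves $M$. The channel $M$ is \emph{admissible} if it has positive entries, is invertible, and no lumpable partition with between $2$ and $q-1$ blocks is preserved by all symmetries. (A symmetry preserves a partition if it permutes the blocks.)
\end{definition}

We record a posterior by the vector $z_a=\Prob(\text{root}=a\mid O_n)/\pi_a$. It lies in the simplex $S=\{z\ge0:\pi\cdot z=1\}$, whose tangent space is $H=\{v:\pi\cdot v=0\}$. On $\mathbb R^q$ we use the inner product $\langle u,v\rangle=\sum_a\pi_a^2u_av_a$, and we put $Q(z)=|z-\one|^2$ on $S$.

A \emph{law} is a probability measure on $S$ with mean $\one$. We write $\nu(f)=\int f\,d\nu$, and $\nu\preceq\nu'$ if $\nu(f)\le\nu'(f)$ for all continuous convex $f$. The greatest law $\nu_0$ sits on the vertices of $S$.

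A function on $S$ is always extended to nonnegative vectors by $f(v)=(\pi\cdot v)f(v/\pi\cdot v)$ and $f(0)=0$. Write $\circ$ for the coordinatewise product, the empty product being $\one$. Define
\begin{equation}\label{eq:rec}
(R_t\nu)(f)=\sum_r p_r\int f(M_tz_1\circ\dots\circ M_tz_r)\,d\nu(z_1)\cdots d\nu(z_r).
\end{equation}
By Bayes' rule, $R_t^n\nu_0$ is the distribution of $z$ at depth $n$ \cite{MM,BM}, called the residual distribution in \cite{BM}. Thus $x_n(t)=(R_t^n\nu_0)(Q)$. The next claim is standard. Its first assertion is the survey theorem of \cite{BM}, stated in terms of the convex order.

\begin{claim}\label{cl:order}
$R_t$ maps laws to laws and preserves $\preceq$. The laws $R_t^n\nu_0$ decrease to the greatest fixed point $\mu_t$ of $R_t$, which is invariant under symmetries and nondecreasing in $t$. The function $x(t)=\mu_t(Q)$ is nondecreasing and right-continuous, and $\limsup_n(R_t^n\nu)(Q)\le x(t)$ for every law $\nu$.
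\end{claim}

\begin{proof}
Taking $f$ linear in \eqref{eq:rec} shows that $R_t\nu$ is a law. The extension of a convex $f$ is convex, so the integrand is convex in each $z_i$. Changing one factor at a time shows that the order is preserved.

For $w\ge0$, the function $t\mapsto\int f(w\circ(\one+tM(z-\one)))\,d\nu(z)$ is convex, and by Jensen's inequality it is smallest at $t=0$. So it is nondecreasing, and hence so is $R_t\nu$.

Differences of convex functions are dense in $C(S)$, so the decreasing sequence $R_t^n\nu_0$ converges weakly. Its limit is fixed because $R_t$ is weakly continuous. Since $x$ is nondecreasing and is an infimum of continuous functions, it is right-continuous. The remaining assertions follow from the symmetry of $\nu_0$ and from $\nu\preceq\nu_0$.
\end{proof}

From now on $M$ is admissible unless stated otherwise. The letters $c,C$ denote positive constants that depend only on $(M,p)$ and \emph{can be computed from $(M,p)$}. They may change from one occurrence to the next.

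If $t<1/d$, the root is joined to only finitely many vertices by edges that do not resample, so $x(t)=0$. Fix a dyadic $t_0\in(0,1/d)$. All estimates below are uniform in $t\in[t_0,1]$.

For a smooth function $f$ on $S$, let $f^\circ$ be $f$ minus its tangent affine function at $\one$. Define the seminorm
\[ \|f\|=\sup\{|\partial_v^2f(z)|:\ z\in S,\ v\in H,\ |v|=1\}. \]
The linearization of $R_t$ at $\nu$ acts on functions by
\[ L_{t,\nu}f(z)=\sum_r rp_r\int f(M_tz\circ M_tz_2\circ\dots\circ M_tz_r)\,d\nu(z_2)\cdots d\nu(z_r). \]
It preserves affine functions and convex functions. For real $f$, both functions $\frac12\|f\|Q\pm f$ are convex. Hence, for real or complex $f$,
\begin{equation}\label{eq:cone}
\|L_{t,\nu}^nf\|\le\|L_{t,\nu}^nQ\|\,\|f\| .
\end{equation}

Suppose $\nu\preceq\nu'$, and put $\sigma=\nu'-\nu$ and $\beta=\sigma(Q)$. The same observation gives $|\sigma(f)|\le\beta\|f\|$. Applying this in each variable shows that $\sigma^{\otimes i}$ is $O(\beta^i)$ on any smooth function on $S^i$. Expanding \eqref{eq:rec} therefore gives
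\begin{equation}\label{eq:expand}
(R_t\nu'-R_t\nu)(f)=\sigma(L_{t,\nu}f)+O_f(\beta^2).
\end{equation}

Let $|\lambda_2|$ be the spectral radius of $M$ on $H$, and let $\tau=\min\{1,\,d^{-1/2}|\lambda_2|^{-1}\}$. Reconstruction holds on any tree whose branching number exceeds $(t|\lambda_2|)^{-2}$ \cite{MP}, and our tree has branching number $d$ almost surely on survival \cite{Lyons}. Hence $t_c\le\tau$. Below $\tau$ we need a quantitative form of a fact that goes back to Janson and Mossel \cite{JM}.

\begin{claim}\label{cl:gap}
If $\varepsilon>0$ and $t\le\tau-\varepsilon$, then either $x(t)=0$ or $x(t)\ge c\varepsilon^{C}$.
\end{claim}

\begin{proof}
Let $\Sigma$ be the covariance operator of $\mu_t$ on $H$. Its trace is $x=x(t)$. Apply \eqref{eq:expand} to quadratic functions, with $\nu=\delta_{\one}$ and $\nu'=\mu_t$. Here $L_{t,\nu}f(z)=d\,f(M_tz)$, so
\[ \|\Sigma-A\Sigma A^*\|\le Cx^2,\qquad A=t\sqrt d\,M|_H . \]
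The spectral radius of $A$ is at most $1-\varepsilon$. Putting $A$ in triangular form gives $\sum_n\|A^n\|^2\le C\varepsilon^{-C}$. Thus $x\le C\varepsilon^{-C}x^2$.
\end{proof}

\section{Stability of the residual distribution}\label{sec:stab}

We first show that a nontrivial $\mu_t$ is spread out in every direction. This is the only use of the condition on partitions in Definition~\ref{def:adm}.

\begin{claim}\label{cl:thick}
Every eigenvalue of the covariance $\Sigma$ of $\mu_t$ is at least $c\,x(t)^C$.
\end{claim}

\begin{proof}
For a subspace $V\ni\one$ of $\mathbb R^q$, put
\[ e(V)=\max\{\dist(Mu\circ Mv,V):\ u,v\in V,\ |u|,|v|\le1\}. \]
Suppose $e(V)=0$. Taking $v$ proportional to $\one$ gives $MV\subseteq V$, so $MV=V$ and then $V\circ V\subseteq V$. A subalgebra of $\mathbb R^q$ containing $\one$ consists of the vectors constant on the blocks of some partition, and here that partition is lumpable.

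Therefore $e>0$ on the compact set of subspaces $V\ni\one$ with $1<\dim V<q$ that are invariant under all symmetries. So $e\ge c$ on this set. The problem is semialgebraic, so $c$ can be computed.

Let $s_1\ge\dots\ge s_{q-1}$ be the eigenvalues of $\Sigma$. Since $s_1\ge x(t)/q$, it suffices to show $s_{i+1}\ge cs_i^4$ whenever $s_i>s_{i+1}$. Let $V$ be spanned by $\one$ and the first $i$ eigenvectors. It is invariant under symmetries.

The seminorm $f=\dist(\cdot,V)$ satisfies $\mu_t(f)\le\sqrt{qs_{i+1}}$. In the identity $\mu_t(f)=(R_t\mu_t)(f)$, keep only the term $r=\Delta\ge2$ and integrate out $z_3,\dots,z_\Delta$ by Jensen's inequality. This gives
\begin{equation}\label{eq:pair}
\int f(M_tz_1\circ M_tz_2)\,d\mu_t(z_1)\,d\mu_t(z_2)\le\mu_t(f)/p_\Delta .
\end{equation}
Any $u=b\one+u'\in V$, with $u'\in H$, can be written as
\[ u=\int\big(b+\langle\Sigma^{-1}u',z-\one\rangle\big)\,z\,d\mu_t(z), \]
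where the inverse is taken on $V\cap H$. The weight in this integral has modulus at most $C|u|/s_i$. Also $Mu=M_t(b\one+u'/t)$ and $t\ge t_0$. So \eqref{eq:pair} yields $c\le e(V)\le C\sqrt{s_{i+1}}/s_i^2$.
\end{proof}

Write $L=L_{t,\mu_t}$, and let $\|L^n\|$ be the operator norm for the seminorm $\|\cdot\|$.

\begin{theorem}\label{thm:stable}
If $x$ is differentiable at $t\in(t_0,1)$ and $x(t)>0$, then
\[ \sum_{n\ge0}\|L^n\|\le C\,x(t)^{-C}\,(1+x'(t)). \]
\end{theorem}

\begin{proof}
Put $f_n=(L^nQ)^\circ$. These functions are convex and nonnegative, and $f_{n+1}=(Lf_n)^\circ$. We bound them first on average, then near $\one$, and then everywhere.

\emph{On average.} For $h>0$ let $\sigma_h=(\mu_{t+h}-\mu_t)/h$, so that $\sigma_h(Q)\to x'(t)$. Write
\[ \mu_{t+h}-\mu_t=(R_t\mu_{t+h}-R_t\mu_t)+(R_{t+h}\mu_{t+h}-R_t\mu_{t+h}). \]
Apply \eqref{eq:expand} to the first bracket. In the second, use $\partial_tM_tz=t^{-1}M_t(z-\one)$. For each fixed smooth $f$ we obtain
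\[ \sigma_h(f)=\sigma_h(Lf)+\frac1t\int\partial_{z-\one}(Lf)(z)\,d\mu_t(z)+o(1)\qquad(h\downarrow0). \]
The integral is unchanged when $Lf$ is replaced by $(Lf)^\circ$, because $\mu_t$ has mean $\one$. If $f$ is convex, then $\partial_{z-\one}(Lf)^\circ(z)\ge(Lf)^\circ(z)\ge0$. Sum the identity over $f=Q,LQ,\dots,L^{N-1}Q$ and use $\sigma_h(L^NQ)\ge0$. Letting $h\downarrow0$ and then $N\to\infty$ gives
\begin{equation}\label{eq:avg}
\sum_{n\ge1}\mu_t(f_n)\le x'(t).
\end{equation}

\emph{Near $\one$.} Let $v\in H$ with $|v|\le\varrho:=c\,x(t)^C$. By Claim~\ref{cl:thick}, the density $1+\langle\Sigma^{-1}v,z-\one\rangle$ takes values in $[0,2]$. It tilts $\mu_t$ into a probability measure with mean $\one+v$. By Jensen's inequality,
\begin{equation}\label{eq:ball}
0\le f_n(\one+v)\le2\mu_t(f_n).
\end{equation}

\emph{Everywhere.} Consider
\[ \Omega=\{z\in\mathbb C^q:\ \pi\cdot z=1,\ \re(z_a\bar z_b)>0\text{ for all }a,b\}. \]
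On $\Omega$ we have $\sum_a\pi_a^2|z_a|^2\le1$ and $\re z_a>0$. So $\Omega$ is a bounded domain in the complex hyperplane, star-shaped about $\one$, and its closure contains $S$.

Let $z\in\overline\Omega$, let $w$ be a product of fewer than $\Delta$ vectors of $M_tS$, and let $v=w\circ M_tz$. Positivity of the entries gives $\re(v_a\bar v_b)\ge c\sum_{a'}|z_{a'}|^2\ge c$. Hence $v/\pi\cdot v$ stays in a fixed compact set $\Omega_0\subset\Omega$, even when $z$ ranges over a $c$-neighborhood of $\Omega$. If $f$ is holomorphic on $\Omega$, then $Lf$ is holomorphic on that neighborhood, and Cauchy's estimates give
\begin{equation}\label{eq:smooth}
\sup_\Omega|(Lf)^\circ|+\|Lf\|\le C_1\sup_{\Omega_0}|f|.
\end{equation}

Next, for every $\gamma>0$ one can compute $N$ such that, for bounded holomorphic $f$ on $\Omega$ and $0<\varrho\le1/N$,
\begin{equation}\label{eq:prop}
\sup_{\Omega_0}|f|\le\gamma\sup_\Omega|f|+N\varrho^{-N}\sup_{v\in H,\,|v|\le\varrho}|f(\one+v)|.
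\end{equation}
To see this, normalize $\sup_\Omega|f|=1$ and fix a small complex ball $B$ about $\one$. The three circles theorem, applied along chains of balls, gives
\[ \sup_{\Omega_0}|f|\le\big(\sup_B|f|\big)^c\le\gamma/3+C_\gamma\sup_B|f|. \]
The Taylor polynomial $P$ of degree $l$ at $\one$ satisfies $\sup_B|f-P|\le C2^{-l}$. Fix $l$ so that this error contributes at most $\gamma/3$. Now $\sup_B|P|$ is at most $C_l\varrho^{-l}$ times the supremum of $|P|$ on the real ball of radius $\varrho$, and on that ball $|f-P|\le C_l\varrho^{l+1}$. For small $\varrho$ this last error also contributes at most $\gamma/3$. This proves \eqref{eq:prop}.

Take $\gamma=1/(2C_1)$, and decrease the constant in $\varrho$ so that $\varrho\le1/N$. Put $a_n=\sup_{\Omega_0}|f_n|$. By \eqref{eq:ball}, \eqref{eq:smooth} and \eqref{eq:prop},
\[ a_n\le\tfrac12a_{n-1}+Cx(t)^{-C}\mu_t(f_n). \]
By \eqref{eq:avg}, $\sum_na_n\le Cx(t)^{-C}(1+x'(t))$. Finally, $\|L^{n+1}\|\le C_1a_n$ by \eqref{eq:cone} and \eqref{eq:smooth}.
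\end{proof}

\section{Fourier surveys of distributions}\label{sec:four}

At a vertex, log-likelihoods add, so their Fourier coefficients multiply. Along an edge, log-likelihoods contract, so an outgoing frequency depends essentially only on lower incoming frequencies. The recursion can therefore be truncated at a fixed frequency with very little error.

\subsection{Definitions}

Let $t_0\le t_-<t_+\le1$ be multiples of $2^{-k}$. We may increase $k$, so we assume $k\ge C$ throughout. Set
\[ D=k^9,\qquad \Gamma=2^{k^2},\qquad \eta=2^{-k^3}. \]
A quantity is \emph{negligible} if it is at most $D^Ce^{-c\sqrt D}$. For $k\ge C$, negligible quantities are below $\eta$, and $D^C2^{Ck}\le\Gamma$ and $\eta\le\Gamma^{-30}$.

Choose an integer $U\ge1$ such that the ratio of any two coordinates of a product of at most $\Delta$ vectors of $M_tS$ is at most $e^U$. For $u\in\mathbb R^{q-1}$ put $u_q=0$ and $v(u)=(e^{Uu_a})_{a\le q}$. Let $S_0$ consist of the points of $S$ proportional to some $v(u)$ with $u\in[-1,1]^{q-1}$. Every law $R_t\nu$ is supported on $S_0$, and $Lf$ depends only on the values of $f$ on $S_0$.

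Let $\Lambda=\{\xi\in\mathbb Z^q:\sum_a\xi_a=0\}$, with $|\xi|=\sum_a|\xi_a|$. For $\xi\in\Lambda$ define
\[ \chi_\xi(v)=v_q\prod_av_a^{\,i\xi_a/U},\qquad e_\xi(z)=\chi_\xi(M_tz). \]
The function $\chi_\xi$ is homogeneous of degree one and multiplicative for $\circ$, and $\chi_\xi(v(u))=e^{i\xi\cdot u}$.

\begin{definition}
The \emph{Fourier survey} of a law $\nu$ on $S_0$ is the vector $\tilde\nu=(\nu(\chi_\xi))_{|\xi|\le D}$.
\end{definition}

Since $\nu$ has mean $\one$, we have $|\nu(\chi_\xi)|\le1$ and $|\nu(e_\xi)|\le1$. Vectors indexed by frequencies carry the Euclidean norm $|\cdot|$, and matrices carry its operator norm.

Let $b(y)=e^{-1/y}$ for $y>0$ and $b(y)=0$ otherwise, and put
\[ \psi(u)=\prod_{a<q}\frac{b(4-u_a^2)}{b(4-u_a^2)+b(u_a^2-1)} . \]
This is the usual Gevrey cutoff. It equals $1$ on $[-1,1]^{q-1}$, it vanishes outside $[-2,2]^{q-1}$, and its derivatives of order $l$ are bounded by $C^{l+1}(l!)^2$. Its support lies inside one period cube of the functions $e^{i\zeta\cdot u}$. For smooth $f$, let $\hat f(\zeta)$ be the Fourier coefficients of $\psi(u)f(v(u))$ on this cube. Then $f=\sum_{\zeta\in\Lambda}\hat f(\zeta)\chi_\zeta$ on $S_0$.

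Finally, let $K_{\xi\zeta}=\widehat{e_\xi^\circ}(\zeta)$, and let $K_t$ be the matrix of these numbers for $|\xi|,|\zeta|\le D$.

\subsection{Properties of Fourier surveys}

\begin{claim}\label{cl:kernel}
The infinite matrix $(\hat e_\xi(\zeta))$ has norm at most $C_0$ on $\ell^2(\Lambda)$. There is $\kappa<1$ such that
\begin{align}
|\hat e_\xi(\zeta)|&\le Ce^{-c\sqrt{|\zeta|}}&&\text{if }|\zeta|\ge\kappa|\xi|,\label{eq:decay}\\
|K_{\xi\zeta}-\hat e_\xi(\zeta)|&\le C(1+|\xi|)e^{-c\sqrt{|\zeta|}}&&\text{for all }\xi,\zeta.\label{eq:tangent}
\end{align}
Also $|\hat Q(\zeta)|\le Ce^{-c\sqrt{|\zeta|}}$. The constants $C_0$ and $\kappa$ can be computed.
\end{claim}

\begin{proof}
With $v=v(u)$ we have $e_\xi(v)=w(u)e^{i\xi\cdot F(u)}$, where
\[ w=(M_tv)_q,\qquad F_a=U^{-1}\log\big((M_tv)_a/(M_tv)_q\big). \]
The stochastic matrix $P_{ab}=(M_t)_{ab}v_b/(M_tv)_a$ has entries at least $c$ on $[-2,2]^{q-1}$, and $\partial F_a/\partial u_b=P_{ab}-P_{qb}$. Since $\det M_t=t^{q-1}\det M$, the map $F$ is injective, and its Jacobian $|\det P|$ is at least $c$ on this cube. Its image lies in $[-1,1]^{q-1}$. Parseval's identity and a change of variables give the first assertion:
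\[ \sum_\zeta\Big|\sum_\xi\alpha_\xi\hat e_\xi(\zeta)\Big|^2\le C\int_{[-2,2]^{q-1}}\Big|\sum_\xi\alpha_\xi e^{i\xi\cdot F(u)}\Big|^2du\le C_0^2\sum_\xi|\alpha_\xi|^2 . \]

Because its entries are at least $c$, the matrix $P$ contracts the $\ell^1$ norm of row vectors with sum zero by a factor $\kappa_0<1$. Put $\kappa=(1+\kappa_0)/2$, and let $\zeta\ne0$ satisfy $|\zeta|\ge\kappa|\xi|$. In the direction $h_a=\sgn\zeta_a-\sgn\zeta_q$ we have $\zeta\cdot h=|\zeta|$, while $|\partial_h(\xi\cdot F)|=|\xi P\cdot h|\le\kappa_0|\xi|$. So the analytic function $A(u)=w(u)e^{i\xi\cdot F(u)-i\zeta\cdot u}$ satisfies
\[ |A(u-ish)|\le Ce^{-cs|\zeta|}\qquad(u\in[-2,2]^{q-1},\ 0\le s\le c). \]

We shift the contour, using the standard almost analytic extension of $\psi$. Let $N=\lceil\sqrt{|\zeta|}\,\rceil$ and
\[ I(s)=\int\sum_{l=0}^N\frac{(-is)^l}{l!}\,\partial_h^l\psi(u)\,A(u-ish)\,du . \]
Then $I(0)$ is a constant multiple of $\hat e_\xi(\zeta)$. After an integration by parts, the derivative telescopes to
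\[ I'(s)=i\int\frac{(-is)^N}{N!}\,\partial_h^{N+1}\psi(u)\,A(u-ish)\,du . \]
Take $s_1=c'/N$ with $c'$ small. The bounds on the derivatives of $\psi$ give $|I(s_1)|\le Ce^{-cs_1|\zeta|}$, and $|I'(s)|\le CN^22^{-N}$ on $[0,s_1]$. This proves \eqref{eq:decay}.

The same argument with $\xi=0$, and with $w$ replaced by $f(v(u))$, bounds $\hat f$ when $f$ is $Q$ or a coordinate function. Since $e_\xi-e_\xi^\circ$ is linear, with coefficients of modulus at most $C(1+|\xi|)$, we also get \eqref{eq:tangent}.
\end{proof}

For rational $t$, the entries of $K_t$ and the numbers $\hat Q(\zeta)$ with $|\zeta|\le D$ can be computed to $n$ digits in time polynomial in $n$, $D$ and the length of $t$. Indeed, the error of the trapezoidal rule is a sum of aliased Fourier coefficients, which Claim~\ref{cl:kernel} bounds. Let
\[ \ell(\varphi)=\re\sum_{|\zeta|\le D}\hat Q(\zeta)\varphi_\zeta, \]
with the coefficients rounded to $D$ digits. This is a $C$-Lipschitz linear form with rational coefficients.

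The next theorem takes the place of the survey theorem of \cite{BM}. Here and below, $g$ acts on each coordinate separately.

\begin{theorem}\label{thm:commute}
For every law $\nu$ on $S_0$, the following are negligible:
\[ \big|1+K_t\tilde\nu-(\nu(e_\xi))_{|\xi|\le D}\big|,\qquad\big|\widetilde{R_t\nu}-g(1+K_t\tilde\nu)\big|,\qquad|\nu(Q)-\ell(\tilde\nu)|. \]
\end{theorem}

\begin{proof}
Since $\nu$ has mean $\one$ and $e_\xi(\one)=1$,
\[ \nu(e_\xi)=1+\nu(e_\xi^\circ)=1+\sum_{\zeta\in\Lambda}K_{\xi\zeta}\,\nu(\chi_\zeta). \]
For $|\xi|\le D$, the terms with $|\zeta|>D$ have negligible sum by Claim~\ref{cl:kernel}. Multiplicativity in \eqref{eq:rec} gives $(R_t\nu)(\chi_\xi)=g(\nu(e_\xi))$, which proves the second bound. The third follows from the decay of $\hat Q$.
\end{proof}

We now place all the vectors $\tilde\mu_t$ near a few polynomial families whose dimension does not grow with $k$.

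\begin{theorem}\label{thm:reduce}
In time $D^C$ one can compute a list of rational boxes in $[t_-,t_+]\times\mathbb R^{m'}$, where $m'\le C$, and on each box polynomial maps $\varphi(\theta)$ and $K(\theta)$ with coefficients in $\mathbb Q(i)$, such that:
\begin{enumerate}
\item $\|K(\theta)-K_t\|\le\eta$ whenever $\theta$ has first coordinate $t$;
\item for each $t\in[t_-,t_+]$, some box contains a point $\theta$ with first coordinate $t$ and $|\varphi(\theta)-\tilde\mu_t|\le\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\varphi_{\le R}$ and $\varphi_{>R}$ for the parts of $\varphi$ with $|\xi|\le R$ and $|\xi|>R$. For an integer $j>q$ put
\[ |\varphi|_*=\sup_{R\ge1}R^{-j}|\varphi_{\le R}| . \]
Then $D^{-j}|\varphi|\le|\varphi|_*\le|\varphi|$ and $|\varphi_\zeta|\le(1+|\zeta|)^j|\varphi|_*$.

Let $R\ge1/\kappa$, and consider the rows $|\xi|\le R$ of $K_t\varphi$. The entries $\hat e_\xi(\zeta)$ with $|\zeta|\le\kappa R$ contribute a vector of norm at most $C_0(\kappa R)^j|\varphi|_*$. By \eqref{eq:decay} and \eqref{eq:tangent}, everything else contributes at most $C_jR|\varphi|_*$ to each of at most $CR^{q-1}$ rows. Thus, for $m\ge1/\kappa$,
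\[ |(K_t\varphi)_{>m}|_*\le(C_0\kappa^j+C_jm^{q-j})\,|\varphi|_* . \]
Choose $j$ and then $m$ so that the factor is at most $1/(4g'(2))$. Neither choice depends on $k$.

The matrix $K_t$ extends holomorphically to complex $t$ within $c/D$ of $[t_0,1]$, with norm at most $D^C$. So the factor is still at most $1/(2g'(2))$ for complex $t$ within $D^{-C}$ of $[t_0,1]$.

Let $\bar g$ be the nearest-point projection onto the disc $|w|\le2$, followed by $g$. It is bounded and $g'(2)$-Lipschitz. For $s=(s_\xi)_{|\xi|\le m}$ with $|s_\xi|\le3$, the map
\[ \varphi\longmapsto\big(s,\ \bar g(1+K_t\varphi)_{>m}\big) \]
contracts $|\cdot|_*$ by a factor $1/2$. Its fixed point $\Phi(t,s)$ is $D^C$-Lipschitz in $(t,s)$. At rational points with $t$ real, iteration computes it in time polynomial in $D$, the length of the input and the number of digits. Wherever all entries of $1+K_t\Phi$ have modulus less than $2$, the implicit function theorem shows that $\Phi$ is holomorphic.

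Use the real coordinates $\theta=(t,\re s,\im s)$. Divide $[t_-,t_+]\times[-1,1]^{m'}$ into boxes with sides at most $\varrho=D^{-C}$, where the exponent is taken large. At each center, compute the largest modulus of an entry of $1+K_t\Phi$ to within $1/10$. Keep the box if the result is at most $3/2$.

For a box that is kept, $\Phi$ and $K_t$ are holomorphic in $\theta$ and bounded by $D^C$ on the polydisc of radius $D\varrho$ about the center. Interpolate them on an equally spaced grid in the box, with $D+1$ points on each axis and values computed to $D^2$ digits. The Taylor polynomials of degree $D$ have error at most $D^C(C/D)^D$ on the box, and the interpolation operator has norm at most $C^D$. So the interpolants $\varphi(\theta)$ and $K(\theta)$ have negligible error. This gives the first assertion.

For the second, take $s=(\tilde\mu_t)_{\le m}$. By Theorem~\ref{thm:commute}, the entries of $1+K_t\tilde\mu_t$ have modulus at most $1+\eta$, and the contraction moves $\tilde\mu_t$ by a negligible amount. Hence $|\Phi(t,s)-\tilde\mu_t|$ is negligible, and a box containing $(t,\re s,\im s)$ is kept.
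\end{proof}

\subsection{Using Fourier surveys to compute the probability of reconstruction}

A solution of $\varphi=g(1+K_t\varphi)$ need not be the Fourier survey of a law. To measure how far it is from one, let $\delta(\varphi)$ be the Euclidean distance from $(\varphi,\one)$ to the convex hull of the points
\[ \Xi(z)=\big((\chi_\xi(z))_{|\xi|\le D},\,z\big),\qquad z\in S_0 . \]

\begin{definition}\label{def:stable}
For a vector $\varphi$ and a matrix $K$, put $J=\diag(g'(1+K\varphi))K$. The pair $(\varphi,K)$ is \emph{stable} if
\begin{enumerate}
\item $|\varphi_\xi|\le2$ for all $\xi$, and $|g(1+K\varphi)-\varphi|\le\Gamma\eta$;
\item the equation $X-J^*XJ=I$ has exactly one solution $X$, and both $X$ and $\Gamma I-X$ are positive semidefinite.
\end{enumerate}
\end{definition}

The second condition is Lyapunov's stability criterion. It implies that a stable solution which is fairly close to a law is extremely close to one.

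\begin{theorem}\label{thm:sound}
Suppose that $(\varphi,K)$ is stable, $\|K-K_t\|\le\eta$ and $\delta(\varphi)\le\Gamma^{-10}$. Then $\delta(\varphi)\le\Gamma^{-20}$ and $x(t)\ge\ell(\varphi)-\Gamma^{-1}$.
\end{theorem}

\begin{proof}
Under some probability measure on $S_0$, the mean of $\Xi$ is within $\Gamma^{-10}$ of $(\varphi,\one)$. Since $\one$ is interior to $S_0$, mixing in one atom of weight at most $C\Gamma^{-10}$ makes the mean of $z$ exactly $\one$. We obtain a law $\nu$ on $S_0$ with $|\tilde\nu-\varphi|\le\Gamma^{-9}$.

Put $y_n=\widetilde{R_t^n\nu}-\varphi$. Its entries have modulus at most $3$. By Theorem~\ref{thm:commute} and Taylor's formula,
\[ |y_{n+1}-Jy_n|\le\Gamma|y_n|^2+2\Gamma\eta . \]
The norm $|y|_X=(y^*Xy)^{1/2}$ lies between $|y|$ and $\Gamma^{1/2}|y|$, and
\[ |Jy|_X^2=|y|_X^2-|y|^2\le(1-1/\Gamma)|y|_X^2 . \]
So, as long as $|y_n|_X\le\Gamma^{-4}$,
\[ |y_{n+1}|_X\le\Big(1-\frac1{2\Gamma}\Big)|y_n|_X+\Gamma^2(|y_n|_X^2+\eta)\le\Big(1-\frac1{4\Gamma}\Big)|y_n|_X+\Gamma^2\eta . \]
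By induction $|y_n|_X\le\Gamma^{-4}$ for all $n$, and $\limsup_n|y_n|\le4\Gamma^3\eta\le\Gamma^{-20}$. This bounds $\delta(\varphi)$. Finally, Claim~\ref{cl:order} and Theorem~\ref{thm:commute} give
\[ x(t)\ge\limsup_n(R_t^n\nu)(Q)\ge\ell(\varphi)-C\Gamma^{-20}-\eta.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:complete}
Suppose $x(t_-)\ge2^{-k}$. Then there is $t\in(t_-,t_+)$ such that every pair $(\varphi,K)$ with $|\varphi-\tilde\mu_t|\le\eta$ and $\|K-K_t\|\le\eta$ is stable. Such a pair satisfies $\delta(\varphi)\le\eta$ and $\ell(\varphi)\ge x(t_-)-\Gamma^{-1}$.
\end{theorem}

\begin{proof}
The function $x$ is monotone with values in $[0,1]$. So it is differentiable almost everywhere and $\int x'\le1$. Choose $t\in(t_-,t_+)$ with $x'(t)\le2^k$. By Theorem~\ref{thm:stable},
\[ T:=\sum_n\|L^n\|\le2^{Ck}. \]
The bounds on $\delta$ and $\ell$, and the first condition of Definition~\ref{def:stable}, follow from Theorem~\ref{thm:commute} and $R_t\mu_t=\mu_t$. It remains to pass from $L$ to $J$.

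Multiplicativity gives $L\chi_\zeta=g'(\mu_t(e_\zeta))\,e_\zeta$, and the scalar factor has modulus at most $d$. Let $A$ be the diagonal matrix of these factors for $|\zeta|\le D$, and let $W=K_tA$. For a row vector $\alpha$ put $E\alpha=\sum_{|\xi|\le D}\alpha_\xi e_\xi$. Then
\[ \|E\alpha\|\le D^C|\alpha|,\qquad|\alpha W|\le C\|E\alpha\|,\qquad\|E(\alpha W)-LE\alpha\|\le\eta|\alpha| . \]
The first bound holds because $\|e_\xi\|\le C(1+|\xi|)^2$. For the second, the entries of $\alpha K_t$ are Fourier coefficients of $(E\alpha)^\circ$, and $\sup_S|f^\circ|\le C\|f\|$, so Parseval's identity applies. For the third, expand $(E\alpha)^\circ$ in the $\chi_\zeta$ on $S_0$ and apply $L$ term by term. The terms with $|\zeta|\le D$ give $E(\alpha W)$. By Claim~\ref{cl:kernel}, the others have total seminorm at most a negligible multiple of $|\alpha|$.

Put $\alpha_n=\alpha W^n$. Iterating the third bound gives
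\[ \|E\alpha_n\|\le\|L^n\|\,\|E\alpha\|+\eta\sum_{l<n}\|L^{n-1-l}\|\,|\alpha_l| . \]
Summing over $n$ and using the other two bounds, we get
\[ \sum_{n\le N}|\alpha_n|\le|\alpha|+CT\Big(D^C|\alpha|+\eta\sum_{n\le N}|\alpha_n|\Big). \]
Since $CT\eta\le1/2$, it follows that $\sum_n|\alpha_n|\le2^{Ck}|\alpha|$. Summing over the coordinate vectors $\alpha$ gives $\sum_n\|W^n\|\le2^{Ck}$.

The same kind of bound holds for $J_0=AK_t$, because $J_0^{n+1}=AW^nK_t$. By Theorem~\ref{thm:commute}, $\|J-J_0\|\le D^C\eta$. Summing the identity
\[ J^n=J_0^n+\sum_{l<n}J_0^{n-1-l}(J-J_0)J^l \]
as above gives $\sum_n\|J^n\|\le2^{Ck}$. So the unique solution of $X-J^*XJ=I$ is $X=\sum_n(J^*)^nJ^n$. It is positive semidefinite, and its norm is at most $2^{Ck}\le\Gamma$.
\end{proof}

We use two standard algorithms.
\begin{enumerate}
\item[(A)] Let a set be given by a Boolean combination of rational polynomial inequalities in a fixed number of variables. One can find real algebraic points of the set, at least one in each connected component, and approximate them to $n$ digits. The time is polynomial in $n$, the degrees and the length of the description \cite[Chapter 13]{BPR}.
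\item[(B)] Let a convex function on $\mathbb R^N$ be given by an oracle that evaluates it to any requested precision. Its minimum on the unit ball can be found to $n$ digits in oracle-polynomial time \cite[Theorem 4.3.13]{GLS}.
\end{enumerate}

Together they compute $\delta(\varphi)$ to within $\eta$ in time $D^C$, when the entries of $\varphi$ are bounded. Indeed, with the standard real scalar product,
\[ \delta(\varphi)=\max_{|\alpha|\le1}\Big(\alpha\cdot(\varphi,\one)-\max_{z\in S_0}\alpha\cdot\Xi(z)\Big). \]
The bracket is concave in $\alpha$, so (B) applies once we can evaluate the inner maximum. As a function of $u$, the map $\Xi$ is holomorphic and bounded by $D^C$ within $c/D$ of $[-1,1]^{q-1}$. We replace it by polynomials on small boxes, as in Theorem~\ref{thm:reduce}, and find the maximum by bisection using (A).

\begin{theorem}\label{thm:main}
There is a deterministic algorithm with the following behavior. Its input is an admissible rational channel $M$, a rational offspring distribution $p$ with finite support and mean $d>1$, an integer $k\ge1$, and multiples $t_-<t_+$ of $2^{-k}$ in $[0,1]$. Its output is a rational $y$ with
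\[ x(t_-)-2^{-k}\le y\le x(t_+)+2^{-k}. \]
It uses at most $Ck^C$ bit operations, where $C$ depends only on $(M,p)$.
\end{theorem}

\begin{proof}
First compute the constants and increase $k$ if necessary. If $t_+\le t_0$, output $0$. Otherwise replace $t_-$ by $\max(t_-,t_0)$ and construct the boxes of Theorem~\ref{thm:reduce}. For a box $B$ and a rational $y$, let
\[ Z_{B,y}=\{\theta\in B:\ (\varphi(\theta),K(\theta))\text{ is stable and }\ell(\varphi(\theta))\ge y\}. \]

This set is described by $D^C$ polynomials, of degree and bit length at most $D^C$, in $m'+1\le C$ variables. Indeed, uniqueness of $X$ means that a determinant is nonzero, and Cramer's rule expresses $X$ rationally in $\theta$. A Hermitian matrix $Y$ is positive semidefinite exactly when $\det(wI+Y)$ has nonnegative coefficients. Since the number of variables is bounded, all these determinants can be expanded by interpolation in time $D^C$.

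We test $y$ as follows. Use (A) to sample every component of every $Z_{B,y}$. Compute $\delta(\varphi(\theta))$ at the sample points to within $\Gamma^{-20}$. \emph{Accept} $y$ if one of the results is at most $\Gamma^{-15}$.

If $y$ is accepted, then $x(t_+)\ge y-\Gamma^{-1}$ by Theorem~\ref{thm:sound} and monotonicity.

Conversely, suppose $x(t_-)\ge\max(2^{-k},\,y+\Gamma^{-1})$. By Theorems~\ref{thm:reduce} and~\ref{thm:complete}, some $Z_{B,y}$ contains a point with $\delta(\varphi(\theta))\le\eta$. By Theorem~\ref{thm:sound}, the continuous function $\delta(\varphi(\theta))$ takes no value in $(\Gamma^{-20},\Gamma^{-10}]$ on $Z_{B,y}$. It is therefore at most $\Gamma^{-20}$ on the whole component of that point, and in particular at a sample point. So $y$ is accepted.

Now bisect over the multiples of $2^{-k-1}$ in $[0,2]$, counting $0$ as accepted. The value $2$ is rejected, since $x\le1$. After $k+2$ tests we have an accepted $y$ such that $y+2^{-k-1}$ is rejected. The two implications above give $y\le x(t_+)+2^{-k}$ and $x(t_-)\le y+2^{-k}$.
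\end{proof}

Running the algorithm on a grid interval just to the left of $t\in(0,1)$, and on one just to the right, gives a rigorous enclosure of $x(t)$. Its width is $O_t(2^{-k})$ whenever $x$ is differentiable at $t$, and hence for almost every $t$.

\section{Application to thresholds and to the Potts model}\label{sec:app}

\begin{theorem}\label{thm:threshold}
There is a deterministic algorithm which, given $(M,p)$ as in Theorem~\ref{thm:main} and $k\ge1$, outputs a rational interval of length at most $2^{-k}$ containing $t_c$. It uses at most $Ck^C$ bit operations, where $C$ depends only on $(M,p)$.
\end{theorem}

\begin{proof}
We may assume that $k$ is large. Put $\varepsilon=2^{-k-3}$. Since $\tau$ is algebraic, we can find an integer $n$ with $\tau-3\varepsilon\le n\varepsilon\le\tau-\varepsilon$. Let $\gamma=c\varepsilon^C$ be the bound of Claim~\ref{cl:gap}. Choose $k'$ with $k+3\le k'\le Ck$ and $2^{-k'}<\gamma/2$.

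To examine an index $0\le l<n$, run the algorithm of Theorem~\ref{thm:main} on $[l\varepsilon,(l+1)\varepsilon]$ with precision $k'$.
\begin{itemize}
\item If $y>\gamma/2$, call $l$ \emph{high}. Then $x((l+1)\varepsilon)>0$, so $t_c\le(l+1)\varepsilon$.
\item Otherwise call $l$ \emph{low}. Then $x(l\varepsilon)<\gamma$, so $x(l\varepsilon)=0$ and $t_c\ge l\varepsilon$.
\end{itemize}
Declare $-1$ low and $n$ high, and recall that $t_c\le\tau\le(n+3)\varepsilon$. Bisection finds, in $O(k)$ runs, a low $l$ such that $l+1$ is high. Then $l\varepsilon\le t_c\le(l+4)\varepsilon$.
\end{proof}

A real number is \emph{polynomial-time computable} if some program approximates it to within $2^{-k}$ in time polynomial in $k$. The next statement needs neither positivity nor the condition on partitions. In exchange, it does not say how to obtain the program from the model.

\begin{corollary}\label{cor:general}
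Let $M$ be any irreducible invertible rational channel, and let $p$ be as in Theorem~\ref{thm:main}. Then $t_c$ is polynomial-time computable.
\end{corollary}

\begin{proof}
We may assume $t_c<1$. For rational $s\in(t_c,1)$, the channel $M_s$ is positive and invertible, and its threshold is $t_c/s$. So we may assume that $M$ is positive. We may also assume $t_c<\tau$, since $\tau$ is algebraic. Claim~\ref{cl:gap} does not use the condition on partitions. Together with right-continuity it gives $x(t_c)>0$.

Let $V$ be the linear span of the support of $\mu_{t_c}$. Inequality \eqref{eq:pair}, with $f=\dist(\cdot,V)$, shows that $e(V)=0$. As in Claim~\ref{cl:thick}, $V$ comes from a lumpable partition, which has at least two blocks. The induced channel $M'=M|_V$ on the blocks is rational, positive and invertible. Its recursion is the restriction of $R_t$ to laws on $S\cap V$.

Its greatest fixed points $\mu'_t$ therefore satisfy $\mu'_t\preceq\mu_t$ for all $t$, and $\mu_{t_c}\preceq\mu'_t$ for $t\ge t_c$. So $M'$ has threshold $t_c$. Moreover, every nontrivial $\mu'_t$ has covariance at least that of $\mu_{t_c}$, which is nondegenerate on $V\cap H$. Thus the conclusion of Claim~\ref{cl:thick} holds for $M'$ with some rational constant. Store $M'$ and this constant in the program, and run the algorithm of Theorem~\ref{thm:threshold}.
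\end{proof}

The $q$-state Potts channel is
\[ \lambda I+\frac{1-\lambda}{q}\one\one^T,\qquad-\frac1{q-1}\le\lambda\le1 . \]
Let $\lambda_+$ be the infimum of the positive $\lambda$ for which reconstruction holds. Let $\lambda_-$ be the supremum of the negative ones, or $-1/(q-1)$ if there are none.

\begin{corollary}
For every $q\ge2$ and every rational offspring distribution $p$ with finite support and mean $d>1$, both $\lambda_+$ and $\lambda_-$ are polynomial-time computable. A single algorithm, given $(q,p,k)$, finds $\lambda_+$ to within $2^{-k}$ in time polynomial in $k$ for fixed $(q,p)$. It does the same for $\lambda_-$ when $d>(q-1)^2$.
\end{corollary}

\begin{proof}
Every permutation of the colors is a symmetry, and only the two trivial partitions are preserved by all permutations. So the Potts channel $M$ with rational parameter $\lambda\in(-1/(q-1),1)\setminus\{0\}$ is admissible, and $M_t$ is the Potts channel with parameter $t\lambda$.

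Choose such a $\lambda$ of the required sign with $d\lambda^2>1$. This is always possible for the positive sign, and it is possible for the negative sign when $d>(q-1)^2$. The threshold of that sign is $\lambda t_c$, and Theorem~\ref{thm:threshold} applies. In the remaining case, apply Corollary~\ref{cor:general} to the coloring channel $\lambda=-1/(q-1)$.
\end{proof}

The corollary covers the three trees studied in \cite{BM}, now with any number of states. In particular it covers $q\ge5$ on every regular tree, where the Kesten--Stigum bound does not give the ferromagnetic threshold.

\end{document}
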